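# Random projections for Bayesian regression with general priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sketch replaces the $n$ observations of a linear regression with $d$ variables by $k$ random linear combinations. Geppert, Ickstadt, Munteanu, Quedenfeld and Sohler bounded the resulting $\ell_2$ Wasserstein error of the posterior for Gaussian or flat priors and $k$ of order $d/\varepsilon^2$. We relax both requirements. For every log-concave prior, $O((D+\log(1/\alpha))/\varepsilon^2)$ rows suffice with probability $1-\alpha$, where $D\le d$ is an effective number of parameters that can be far smaller than $d$. The guarantee also holds in symmetrized Kullback–Leibler divergence. In that divergence we prove a matching lower bound for Gaussian sketches, separately for each log-concave prior and each data set whose residual is not small. For arbitrary priors, including mixtures and hierarchical priors, we obtain the divergence bound for all data and the Wasserstein bound for data generated by the model.

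## 1 Introduction

Consider a linear regression with data $[X,Y]\in\mathbb R^{n\times(d+1)}$, scaled so that the errors have unit variance. A matrix $\Pi\in\mathbb R^{k\times n}$ compresses the data to $[\Pi X,\Pi Y]$. For a given prior $p_{\rm pre}$ we want to compare the two posteriors

$$p(d\beta)\propto e^{-\|X\beta-Y\|^2/2}\,p_{\rm pre}(d\beta),\qquad p'(d\beta)\propto e^{-\|\Pi X\beta-\Pi Y\|^2/2}\,p_{\rm pre}(d\beta).$$

Geppert et al. (2017) treat the prior $N(m,(S^TS)^{-1})$. Let $Z=\left[\begin{smallmatrix}X\\S\end{smallmatrix}\right]$ and $z=\left[\begin{smallmatrix}Y\\Sm\end{smallmatrix}\right]$, and let $\mu$ be the mean of $p$. Their main theorem says that an $(\varepsilon/3)$-subspace embedding for $[X,Y]$ gives

$$\mathcal W_2^2(p,p')\le\frac{\varepsilon^2}{\sigma_{\min}^2(Z)}\|Z\mu-z\|^2+\varepsilon^2\operatorname{tr}\big((Z^TZ)^{-1}\big).\tag{1}$$

The proof relies on both posteriors being Gaussian, and other priors are left as an open problem. Moreover, an oblivious subspace embedding needs order $d/\varepsilon^2$ rows, however informative the prior is.

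Our approach is to compare sketching with adding white noise $g$ to the response:

$$\begin{array}{ccccc}[\Pi X,\Pi Y]&\longleftarrow&[X,Y]&\longrightarrow&[X,Y+\sqrt t\,g]\\ \downarrow&&\downarrow&&\downarrow\\ p'&\approx&p&\approx&p_{Y+\sqrt t g}.\end{array}$$

We show that the two perturbations have comparable effects when $t$ is of order $\|X\mu-Y\|^2/k$. Write the expected Kullback–Leibler divergence on the right as $tD(t)/2$. Our main result, Theorem 6, covers every log-concave prior. With $S$ describing the Gaussian factor of the prior, if there is one, it gives

$$\mathcal W_2^2(p,p')\le\frac{\varepsilon^2}{\sigma_{\min}^2(Z)}\Big(\|X\mu-Y\|^2+D(0)+\log\frac1\varepsilon\Big)\quad\text{for}\quad k\gtrsim\frac{D(t)+\log(1/\alpha)}{\varepsilon^2}.\tag{2}$$

Here $D(t)\le d$ always holds. The residual sum of squares is usually of order $n\gg d$. In that case (2) is, up to a constant, at most the first term of (1). Since $k$ may be smaller than $d$, the sketch may annihilate most of the column space of $X$.

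Three further results complete the picture. Theorem 8 extends (1) to log-concave priors for every subspace embedding, and contains (1) as a special case. Theorem 9 and Corollary 10 treat priors without any shape restriction. Theorem 11 shows that the number of rows in (2) is necessary for the divergence bound from which (2) is derived.

## 2 Background and Related Work

Sketch sizes below $d$ are known for point estimates. Pilanci and Wainwright (2015) use the Gaussian width of a tangent cone for constrained least squares, and Avron et al. (2017) use the statistical dimension for ridge regression. For Gaussian priors our $D(t)$ equals the latter quantity. Worst-case lower bounds for least squares are given by Price et al. (2017), and sharp minimax errors by Epperly and Webber (2026). The inflation of the noise in sketched least squares was studied by Raskutti and Mahoney (2016). These results concern a minimizer rather than a distribution.

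Less is known about non-Gaussian posteriors. Geppert (2018) examines hierarchical and generalized normal priors empirically. Guhaniyogi and Scheffler (2021) prove contraction of sketched posteriors around a true parameter for Gaussian scale mixture priors. Lie et al. (2018) bound the Hellinger distance between the exact and a randomly projected posterior for general priors. Their constants involve inverse powers of the normalizing constant, which in our setting is exponentially small in the residual sum of squares. Huggins et al. (2018) bound the Wasserstein distance by a Fisher divergence when the approximation is strongly log-concave. We use that argument in Theorem 8. It does not give Theorem 6, because for $k<d$ the sketched likelihood is constant in some directions.

Our main tools are the increment inequality of Liaw et al. (2017) and the non-centered form of Talagrand's comparison theorem, due to van Handel (2025) and building on Liu (2025). We transfer the latter from maxima to normalizing constants by the classical Gumbel identity (cf. Hazan and Jaakkola 2012). Other bounds for such soft maxima appear in Chu and Raginsky (2025). Our tail estimate adapts the argument of Borell (1974).

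## 3 Preliminaries

### 3.1 General notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\xi\|_{\psi_2}=\inf\{a>0:\mathbb Ee^{\xi^2/a^2}\le2\}$. The vector $g$ is standard normal in $\mathbb R^n$. Throughout, $0<\varepsilon,\alpha\le1/2$ and $X$ has rank $d$.

The letter $K$ denotes an absolute constant that may change between occurrences. The constants $c,C,C_0$ are fixed within the statement that introduces them, and $K$ does not depend on a constant that is still being chosen.

### 3.2 Bayesian regression

Let $p_y$ be the posterior for the response $y$, so that $p=p_Y$. We put

$$\theta=X\beta-Y,\qquad r=X\mu-Y,\qquad u=\theta-r.$$

Both $\theta$ and $r$ lie in the affine space $\mathcal A=\{X\beta-Y:\beta\in\mathbb R^d\}$. Expectations over $\beta\sim p$ are written $\mathbb E_p$.

A possibly improper prior is *log-concave* if it has a density

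$$\exp\big(-\tfrac12\|S(\beta-m)\|^2-V(\beta)\big),\tag{3}$$

where $V:\mathbb R^d\to(-\infty,\infty]$ is convex and finite on some nonempty open set. The choice $S=0$ is allowed. Laplace priors, elastic net priors and convex constraints are all of this form. We define $Z$ and $z$ as in the introduction.

### 3.3 Norms and metrics

The quantity $\mathcal W_2^2(q,q')$ is the least mean squared distance over couplings of $q$ and $q'$. The symmetrized divergence is $J(q,q')=\mathrm{KL}(q\|q')+\mathrm{KL}(q'\|q)$. The Gibbs variational principle states that

$$\log\mathbb E_qe^F=\sup_{q'}\{\mathbb E_{q'}F-\mathrm{KL}(q'\|q)\},\tag{4}$$

where $q'$ ranges over probability measures of finite divergence. We abbreviate

$$\Psi(F)=\log\mathbb E_pe^{-(F-\mathbb E_pF)}\ge0.$$

A probability density $q\propto e^{-\|x\|^2/2-V(x)}$ with convex $V$ is called *strongly log-concave*. It satisfies the Poincaré, transport and logarithmic Sobolev inequalities (cf. Bobkov and Ledoux 2000):

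$$\operatorname{Var}_qf\le\mathbb E_q\|\nabla f\|^2,\tag{5}$$

$$\mathcal W_2^2(q',q)\le2\,\mathrm{KL}(q'\|q)\le\mathbb E_{q'}\|\nabla\log(dq'/dq)\|^2.\tag{6}$$

Let $f$ be 1-Lipschitz. Passing from $q$ to $q'$ changes its mean and its $L_2$ norm by at most $\mathcal W_2(q',q)$. Inserting this and (6) into (4) gives

$$\log\mathbb E_qe^{\lambda(f-\mathbb E_qf)}\le\frac{\lambda^2}2\quad(\lambda\in\mathbb R),\qquad\log\mathbb E_qe^{\lambda f^2}\le\frac{\lambda\,\mathbb E_qf^2}{1-2\lambda}\quad(0\le\lambda<\tfrac12).\tag{7}$$

Under a log-concave prior, each $p_y$ is strongly log-concave in the coordinates $(Z^TZ)^{1/2}\beta$, and $\theta$ is a 1-Lipschitz function of these coordinates. Thus (5) and (7) apply to functions of $\theta$, and also to functions of several independent copies of $\theta$.

We need two more classical facts (cf. Borell 1974). A measure $\nu$ with a log-concave density satisfies the Prékopa–Leindler inequality $\nu((1-\lambda)A+\lambda B)\ge\nu(A)^{1-\lambda}\nu(B)^\lambda$. Under a log-concave probability measure, every affine function $W$ satisfies Borell's inequality $\mathbb EW^2\le K(\mathbb E|W|)^2$.

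### 3.4 Random projections and $\varepsilon$-subspace embeddings

A matrix $\Pi$ is an *$\varepsilon$-subspace embedding* for $[X,Y]$ if $\big|\|\Pi v\|^2-\|v\|^2\big|\le\varepsilon\|v\|^2$ for all $v$ in the column space of $[X,Y]$.

From now on, $G$ is a matrix with $k$ rows whose entries are independent Rademacher variables, or independent standard normal variables, divided by $\sqrt k$. It is such an embedding with probability $1-\alpha$ once $k\ge K(d+\log(1/\alpha))/\varepsilon^2$ (Liaw et al. 2017, Corollary 1.5). Theorem 1.3 of the same paper states that for all $v,w$,

$$\big\|(\|Gv\|-\|v\|)-(\|Gw\|-\|w\|)\big\|_{\psi_2}\le K\|v-w\|/\sqrt k.\tag{8}$$

We also use the moment generating function form of the Hanson–Wright inequality (cf. Rudelson and Vershynin 2013). Applied to each row, it shows that for symmetric $M$,

$$\mathbb E\exp\operatorname{tr}\big((G^TG-I)M\big)\le\exp(K\|M\|_F^2/k)\qquad\text{if }\|M\|\le k/K.\tag{9}$$

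Finally, let $(T_i)$ be finitely many centered random variables, and let $v_i\in\mathbb R^n$ satisfy $\|T_i-T_j\|_{\psi_2}\le\|v_i-v_j\|$. Theorem 1.3 of van Handel (2025) provides an absolute constant $c_*$ such that for all real offsets $a_i$,

$$\mathbb E\max_i\{T_i+a_i\}\le\mathbb E\max_i\{c_*\langle g,v_i\rangle+a_i\}.\tag{10}$$

## 4 Theory

We assume throughout that $p$ is proper and that $\mathbb E_pe^{\|\theta\|^2/4}<\infty$. This holds for every proper prior and, by (7), for every log-concave prior.

### 4.1 The effective number of parameters

Let $\Lambda(h)=\log\mathbb E_pe^{\langle h,u\rangle}$. Then $p_{Y+h}=e^{\langle h,u\rangle-\Lambda(h)}p$, and therefore $\Lambda(h)=\mathrm{KL}(p\|p_{Y+h})$.

**Definition 1.** The *effective number of parameters* at noise level $t>0$ is

$$D(t)=\frac2t\,\mathbb E\Lambda(\sqrt t\,g).$$

We also set $D(0)=\mathbb E_p\|u\|^2$.

The value $D(0)$ is the quantity $p_D$ of Spiegelhalter et al. (2002). Since $\Lambda$ is convex and $\Lambda(0)=0$, we have

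$$tD(t)\le\sqrt{t/t'}\;t'D(t')\qquad(0<t\le t').\tag{11}$$

**Lemma 2.** *For a log-concave prior, $0\preceq\nabla^2\Lambda\preceq I$ and $\|\nabla\Lambda\|^2\le2\Lambda$. Moreover:*

1. *$D(t)\le\operatorname{tr}(X(Z^TZ)^{-1}X^T)\le d$, with equality in the first step if $V=0$.*
2. *$tD(t)\ge(1-e^{-t})D(0)$.*
3. *$D(t)\le D(0)/(1-t)$ for $t<1$.*

*Proof.* The Hessian $\Sigma=\nabla^2\Lambda(h)$ is the covariance of $X\beta$ under $p_{Y+h}$. By (5), $\Sigma\preceq X(Z^TZ)^{-1}X^T\preceq I$, with equality in the first step if $V=0$. Since $\Lambda$ and $\nabla\Lambda$ vanish at $0$, this proves the first item. The gradient bound follows from

$$0\le\Lambda(h-\nabla\Lambda(h))\le\Lambda(h)-\tfrac12\|\nabla\Lambda(h)\|^2.$$

Put $f(t)=\mathbb E\,\Delta\Lambda(\sqrt tg)$, where $\Delta$ is the Laplacian. The derivatives of $\Lambda$ of orders two to four are cumulants of $u$ under $p_{Y+h}$, so they are bounded by (7). The heat equation gives $(tD(t))'=f(t)$ and $f'(t)=\frac12\mathbb E\,\Delta^2\Lambda(\sqrt tg)$. If $v$ denotes $u$ centered under $p_{Y+h}$, then

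$$\Delta^2\Lambda(h)=\operatorname{Var}(\|v\|^2)-2\operatorname{tr}(\Sigma^2)\ge-2\Delta\Lambda(h).$$

Hence $f(t)\ge e^{-t}D(0)$, and integration gives the second item.

For the third item, Jensen's inequality gives $tD(t)/2\le\log\mathbb E_pe^{t\|u\|^2/2}$, and (7) applies. ∎

A Gaussian factor is not needed for $D(t)$ to be small. Suppose that the prior is supported in an $\ell_1$ ball of radius $B$, and that the columns of $X$ have norm at most $\chi$. Bounding $\Lambda(h)$ by the maximum of $\langle h,u\rangle$ over the ball yields $D(t)\le2B\chi\sqrt{2\log(2d)/t}$.

### 4.2 Embedding the likelihood

The sketch multiplies the posterior by $e^{-H}$, where

$$H=\tfrac12\big(\|\Pi\theta\|^2-\|\theta\|^2\big).$$

We first show that a random perturbation with subgaussian increments does no more harm than noise in the response.

**Lemma 3.** *Let $(T_v)_{v\in\mathcal A}$ be a centered process with continuous paths and $\|T_v-T_w\|_{\psi_2}\le\sqrt t\,\|v-w\|/c_*$. Put $\Gamma=\log\mathbb E_pe^{T_\theta-T_r}$. Then $\mathbb E\Gamma\le tD(t)/2$, and for every real $x$,*

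$$\mathbb E\log(1+e^{\Gamma-x})\le\mathbb E\log\big(1+e^{\Lambda(\sqrt tg)-x}\big).$$

*Proof.* Let $\gamma_i$ be independent standard Gumbel variables, shifted to have mean zero. For fixed numbers $y_i$ we have $\mathbb E\max_i(y_i+\gamma_i)=\log\sum_ie^{y_i}$.

Fix $v_0=r$ and $v_1,\dots,v_N\in\mathcal A$. Apply (10) to the variables $T_{v_i}-T_r$ with offsets $a_0=x+\gamma_0$ and $a_i=\gamma_i-\log N$ for $i\ge1$. Averaging over the $\gamma_i$ gives

$$\mathbb E\log\Big(e^x+\frac1N\sum_{i=1}^Ne^{T_{v_i}-T_r}\Big)\le\mathbb E\log\Big(e^x+\frac1N\sum_{i=1}^Ne^{\sqrt t\langle g,v_i-r\rangle}\Big).$$

Now let $v_1,v_2,\dots$ be independent copies of $\theta$ under $p$. On the right we use Jensen's inequality. On the left the integrand is at least $x$, so the law of large numbers and Fatou's lemma apply. The result is

$$\mathbb E\log(e^x+e^\Gamma)\le\mathbb E\log\big(e^x+e^{\Lambda(\sqrt tg)}\big).$$

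Subtracting $x$ gives the second claim, and letting $x\to-\infty$ gives the first. ∎

The perturbation $H$ is quadratic in $G$, so its increments need not be subgaussian at the required scale. For bounded arguments, however, it splits into a subgaussian part and a small remainder of favorable sign.

**Lemma 4.** *There is an absolute constant $C_0$ with the following property. Let $\varphi$ be a 2-Lipschitz vector-valued map on $\mathcal A$ with $\|\varphi\|\le2L$. Put $Q_v=\|G\varphi(v)\|^2-\|\varphi(v)\|^2$ and $t=C_0L^2/k$.*

1. *For every prior, $\mathbb E\Psi(Q_\theta)\le t(D(t)+1)$.*
2. *For a log-concave prior, $\Psi(Q_\theta)\le Kt(D(t)+\log(1/\alpha))$ with probability at least $1-\alpha$.*

*Proof.* Let $\delta_v=\|G\varphi(v)\|-\|\varphi(v)\|$, so that $Q_v=2\|\varphi(v)\|\delta_v+\delta_v^2$. For large $C_0$, (8) gives $\mathbb Ee^{2\delta_v^2/t}\le2$, and hence $\mathbb E\delta_v^2\le t/2$. Since $\mathbb EQ_v=0$, the process

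$$T_v=-2\|\varphi(v)\|\delta_v-\mathbb E\delta_v^2$$

is centered. By homogeneity, $\|\varphi(v)\|\delta_v=\|G\tilde\varphi(v)\|-\|\tilde\varphi(v)\|$ for the $8L$-Lipschitz map $\tilde\varphi=\|\varphi\|\varphi$. Centering changes a $\psi_2$ norm by at most a constant factor. By (8), the process $T$ therefore satisfies the hypothesis of Lemma 3 when $C_0$ is large.

From $-Q_v=T_v+\mathbb E\delta_v^2-\delta_v^2$ we obtain

$$\Psi(Q_\theta)\le\Gamma+(T_r-\mathbb E_pT_\theta)+\mathbb E_p\delta_\theta^2+t/2.\tag{12}$$

Taking expectations proves the first claim. For the second, put $\ell=\log(5/\alpha)$.

*Case $t\ge1$.* Let $b=1/(2t)$. By Lemma 2, $F(g)=\sqrt{2\Lambda(\sqrt tg)/t}$ is 1-Lipschitz, and $\mathbb EF^2=D(t)$. Applying (7) to the Gaussian measure gives

$$\mathbb Ee^{b\Lambda(\sqrt tg)}=\mathbb Ee^{F^2/4}\le e^{D(t)/2}.$$

Since $b\le1$, we have $b\log(1+e^y)\le e^{by}$ for all $y$. Markov's inequality and Lemma 3 then yield

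$$\mathbb P(\Gamma\ge x+1/b)\le b\,\mathbb E\log(1+e^{\Gamma-x})\le e^{D(t)/2-bx}.$$

Thus $\Gamma\le t(D(t)+2\ell+2)$ except with probability $e^{-\ell}$.

The second term of (12) has $\psi_2$ norm at most $K\sqrt t\,\mathbb E_p\|u\|\le K\sqrt{tD(0)}$. Lemma 2 gives $D(0)\le2tD(t)$. Hence this term is at most $Kt\sqrt{D(t)\ell}$ except with probability $2e^{-\ell}$.

By Jensen's and Markov's inequalities, the third term is at most $t\ell$ except with probability $2e^{-\ell}$. Adding the three bounds completes this case.

*Case $t<1$.* Let $b=\lfloor1/t\rfloor\ge1/(2t)$. The map $A(v)=\varphi(v)\varphi(v)^T$ is $8L$-Lipschitz in the Frobenius norm. For independent copies $\theta_1,\dots,\theta_b$ of $\theta$, put $M=\sum_j(A(\theta_j)-\mathbb E_pA(\theta))$. Then $\|M\|\le4bL^2\le4k/C_0$, and

$$e^{b\Psi(Q_\theta)}=\mathbb E_{p^{\otimes b}}\exp\big(-\operatorname{tr}((G^TG-I)M)\big).$$

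The function $F=\|M\|_F/(8L\sqrt b)$ is 1-Lipschitz in $(\theta_1,\dots,\theta_b)$. By independence,

$$\mathbb E_{p^{\otimes b}}F^2\le\frac{\mathbb E_p\|A(\theta)-A(r)\|_F^2}{64L^2}\le D(0).$$

Also, $\|M\|_F^2/k\le64F^2/C_0$. For large $C_0$, (9) and (7) now give

$$\mathbb Ee^{b\Psi(Q_\theta)}\le\mathbb E_{p^{\otimes b}}e^{F^2/4}\le e^{D(0)/2}.$$

Consequently $\Psi(Q_\theta)\le t(D(0)+2\ell)$ except with probability $e^{-\ell}$. Finally, $D(0)\le2D(t)$ by Lemma 2. ∎

It remains to rule out that $p'$ escapes to the region where $\theta$ is large, for instance along the kernel of $\Pi X$. Call $R>0$ *admissible* if

$$\mathbb E_pe^{\|\theta\|^2/4}\le e^{R^2/4}\qquad\text{and}\qquad R^2\ge\log(1/\varepsilon).$$

Given such an $R$, put $L=100R$ and $O=\{\beta:\|\theta\|>L\}$. Let $\bar\theta$ be the projection of $\theta$ onto the centered ball of radius $L$, and set $\bar H=\frac12(\|\Pi\bar\theta\|^2-\|\bar\theta\|^2)$.

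**Lemma 5.** *Let $R$ be admissible, and let $\Pi$ be a fixed matrix with*

$$\Psi(2\bar H)\le\varepsilon^2R^2/8,\qquad\mathbb E_p[\|\Pi\theta\|^21_O]\le3\,\mathbb E_p[\|\theta\|^21_O].\tag{13}$$

*Suppose that the prior is log-concave, or that $\Pi$ is a $(1/8)$-subspace embedding for $[X,Y]$. Then $p'$ is proper and $J(p,p')\le\varepsilon^2R^2/4$.*

*Proof.* Put $\tau=16L^2e^{-49R^2}$. Since $e^{-R^2}\le\varepsilon\le1/2$, we have $\tau\le\varepsilon^2R^2/16$. We first prove

$$\mathbb E_p[\|\Pi\theta\|^21_O]\le\tau,\qquad\mathbb E_{p'}[\|\theta\|^21_O]\le\tau.\tag{14}$$

The first bound follows from (13), because admissibility gives $\mathbb E_p[\|\theta\|^21_O]\le L^2e^{(R^2-L^2)/4}$.

Suppose that $\Pi$ is a $(1/8)$-subspace embedding. Then $|H|\le\|\theta\|^2/16$, and Jensen's inequality gives $e^{-R^2/16}\le\mathbb E_pe^{-H}<\infty$. Hence $\mathbb E_{p'}e^{3\|\theta\|^2/16}\le e^{5R^2/16}$. The second expectation in (14) is thus at most $L^2e^{(5R^2-3L^2)/16}\le\tau$.

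Suppose instead that the prior is log-concave. The measure $\nu=e^{\mathbb E_p\bar H-H}p$ is a multiple of the sketched likelihood times the prior, so it has a log-concave density. Put $a=20R$ and $B=\{\beta:\|\theta\|\le a\}$. By the Cauchy–Schwarz and Markov inequalities,

$$\eta:=\mathbb E_p\big[e^{\mathbb E_p\bar H-\bar H}1_{B^c}\big]\le e^{\Psi(2\bar H)/2}\,e^{(R^2-a^2)/8}\le e^{-49R^2}.$$

We have $H=\bar H$ outside $O$, and $\mathbb E_pe^{\mathbb E_p\bar H-\bar H}\ge1$. Therefore

$$\nu(B)\ge1-\eta\ge\tfrac12,\qquad\nu(a<\|\theta\|\le5a)\le\eta.$$

For $x\ge L$, let $B_x=\{x<\|\theta\|\le2x\}$ and $\lambda=2a/x$. By the triangle inequality, $(1-\lambda)B+\lambda B_x\subseteq\{a<\|\theta\|\le5a\}$. The Prékopa–Leindler inequality gives $\nu(B_x)\le\nu(B)(2\eta)^{x/(2a)}$. Summing over $x=2^jL$ shows that $\nu$ is finite and that

$$\mathbb E_{p'}[\|\theta\|^21_O]\le\sum_{j\ge0}4^{j+1}L^2(2\eta)^{j+1}\le16\eta L^2\le\tau.$$

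This proves (14) in both cases. In particular, $J=J(p,p')=\mathbb E_pH-\mathbb E_{p'}H$ is finite.

The difference $H-\bar H=(1-L^2/\|\theta\|^2)H1_O$ lies between $-\frac12\|\theta\|^21_O$ and $\frac12\|\Pi\theta\|^21_O$. Using (14) and then (4), we get

$$J\le\mathbb E_p\bar H-\mathbb E_{p'}\bar H+\tau\le\tfrac12\big(\mathrm{KL}(p'\|p)+\Psi(2\bar H)\big)+\tau.$$

Since $\mathrm{KL}(p'\|p)\le J$, it follows that $J\le\Psi(2\bar H)+2\tau\le\varepsilon^2R^2/4$. ∎

### 4.3 Bayesian regression with log-concave priors

We can now prove the main result. We allow $G$ to be preceded by a subspace embedding, so that the sketch can be computed quickly.

**Theorem 6.** *There is an absolute constant $C$ such that the following holds for all data and every log-concave prior (3). Put*

$$\rho^2=\|X\mu-Y\|^2+D(0)+\log(1/\varepsilon).$$

*Let $\Pi=G\Pi_0$, where $\Pi_0$ is a fixed $(\varepsilon/C)$-subspace embedding for $[X,Y]$, for example the identity. Suppose that*

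$$k\ge C\,\frac{D(C\rho^2/k)+\log(1/\alpha)}{\varepsilon^2}.\tag{15}$$

*Then, with probability at least $1-\alpha$, the sketched posterior is proper and*

$$J(p,p')\le\frac{\varepsilon^2\rho^2}2,\qquad\mathcal W_2^2(p,p')\le\frac{\varepsilon^2\rho^2}{\sigma_{\min}^2(Z)}.$$

*More precisely, some coupling of $p$ and $p'$ satisfies $\mathbb E\|Z(\beta-\beta')\|^2\le\varepsilon^2\rho^2$.*

*Proof.* Since $\mathbb E_p\|\theta\|^2=\|r\|^2+D(0)$, (7) shows that $R^2=2\rho^2$ is admissible. We verify (13).

The vector $\bar\theta$ is a 1-Lipschitz function of $\theta$ and lies in the column space of $[X,Y]$. Hence Lemma 4 applies to $\varphi(\theta)=\sqrt2\,\Pi_0\bar\theta$. With the corresponding process $Q$ we have

$$2\bar H=\tfrac12Q_\theta+\tfrac12Q^0,\qquad Q^0=2\big(\|\Pi_0\bar\theta\|^2-\|\bar\theta\|^2\big).$$

The Cauchy–Schwarz inequality gives $\Psi(2\bar H)\le\frac12\Psi(Q_\theta)+\frac12\Psi(Q^0)$. The function $Q^0$ is $(4\varepsilon L/C)$-Lipschitz in $\theta$, so $\Psi(Q^0)\le8\varepsilon^2L^2/C^2$ by (7).

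Let $t=C_0L^2/k$ and $t'=C\rho^2/k$, so that $t/t'=2\cdot10^4C_0/C$. Condition (15) says that $t'(D(t')+\log(1/\alpha))\le\varepsilon^2\rho^2$. By Lemma 4 and (11), with probability at least $1-\alpha/2$,

$$\Psi(Q_\theta)\le K\sqrt{t/t'}\;\varepsilon^2\rho^2.$$

For large $C$ this gives the first part of (13).

For the second part, let $N=\mathbb E_p[\Pi_0\theta\theta^T\Pi_0^T1_O]$. We may assume $N\ne0$. Apply (9) to $M=\lambda kN/\operatorname{tr}N$ with a small absolute $\lambda>0$. This shows that $\operatorname{tr}(G^TGN)\le2\operatorname{tr}N$ except with probability $e^{-k/K}\le\alpha/2$. Since $\operatorname{tr}N\le\frac32\mathbb E_p[\|\theta\|^21_O]$, the second part of (13) follows.

Lemma 5 now gives the bound on $J$. The coupling comes from (6), applied to $p$ in the coordinates $(Z^TZ)^{1/2}\beta$. ∎

By Lemma 2, condition (15) holds whenever

$$k\ge C\,\frac{\operatorname{tr}(X(Z^TZ)^{-1}X^T)+\log(1/\alpha)}{\varepsilon^2}.$$

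Up to a constant, it therefore never requires more rows than (1). In the $\ell_1$ example of Section 4.1 with $\chi=O(\rho)$, it holds with $k=O(B^2\log(2d)/\varepsilon^4+\log(1/\alpha)/\varepsilon^2)$.

Taking for $\Pi_0$ the sparse embedding of Clarkson and Woodruff (2013) gives a one-pass linear sketch. For constant $\alpha$, its running time is linear in the number of nonzero entries of the data, plus $\operatorname{poly}(d/\varepsilon)$.

Both (1) and Theorem 6 scale with the residual, so for $k\ll n$ the error can exceed the spread of the posterior. One exact gradient removes this dependence. The device is that of the iterative Hessian sketch (Pilanci and Wainwright 2016).

**Corollary 7.** *Let the prior be log-concave, fix $\beta_0\in\mathbb R^d$, and define*

$$p''(d\beta)\propto\exp\big(-\tfrac12\|GX(\beta-\beta_0)\|^2-\beta^TX^T(X\beta_0-Y)\big)\,p_{\rm pre}(d\beta).$$

*Put $\rho_0^2=\|X(\beta_0-\mu)\|^2+D(0)+\log(1/\varepsilon)$. If $k\ge K\big(\rho_0^2+(D(0)+\log(1/\alpha))/\varepsilon^2\big)$, then the conclusions of Theorem 6 hold with $p''$ and $\rho_0$ in place of $p'$ and $\rho$.*

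*Proof.* Absorb the linear term into $V$ and take $X\beta_0$ as the response. This changes neither $p$ nor $D$. Since $C\rho_0^2/k\le1/2$, Lemma 2 gives $D(C\rho_0^2/k)\le2D(0)$, so (15) holds. ∎

A posterior draw $\beta_0$ has $\mathbb E\|X(\beta_0-\mu)\|^2=D(0)$. For a center of this quality and $D(0)\ge\log(1/\varepsilon)$, order $D(0)/\varepsilon^2$ rows reproduce the distribution of $X\beta$ up to an $\varepsilon$-fraction of its own spread.

We next consider arbitrary subspace embeddings, with no assumption on how they were generated.

**Theorem 8.** *Let the prior be of the form (3), where $V$ depends on $\beta$ through $s\le d$ linear functionals. Every $(\varepsilon/3)$-subspace embedding $\Pi$ for $[X,Y]$ satisfies*

$$\mathcal W_2^2(p,p')\le\frac25\,\frac{\varepsilon^2}{\sigma_{\min}^2(Z)}\big(\|Z\mu-z\|^2+s\big)+\frac4{25}\,\varepsilon^2\operatorname{tr}\big((Z^TZ)^{-1}\big).$$

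*Proof.* Let $\hat\beta$ minimize $\|Z\beta-z\|$, and let $\hat\rho$ be the minimum. Rotate $(Z^TZ)^{1/2}(\beta-\hat\beta)$ to coordinates $x=(x_1,x_2)$ such that $V$ depends only on $x_1\in\mathbb R^s$. Put $y=(\hat\rho,x_1)$, omitting the first entry if $\hat\rho=0$. Then $Z\beta-z=U(y,x_2)$, where $U$ has orthonormal columns in the column space of $[Z,z]$.

As Geppert et al. (2017) observe, $\operatorname{diag}(\Pi,I)$ is an $(\varepsilon/3)$-subspace embedding for $[Z,z]$. Hence $M=U^T\operatorname{diag}(\Pi^T\Pi,I)U$ satisfies $\|M-I\|\le\varepsilon/3$. Partition $M$ according to $(y,x_2)$. The Schur complement $M'$ of $M_{22}$ also satisfies $\|M'-I\|\le\varepsilon/3$, because its inverse is a principal block of $M^{-1}$.

Under $p$, the vector $x_1$ has density $q\propto e^{-V-\|y\|^2/2}$, and $x_2$ is an independent standard normal vector. Under $p'$, the vector $x_1$ has density $q'\propto e^{-V-y^TM'y/2}$, and

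$$x_2\mid x_1\sim N(-M_{22}^{-1}M_{21}y,\;M_{22}^{-1}).$$

Let $\delta=\varepsilon/(3-\varepsilon)\le2\varepsilon/5$ and $a^2=\mathbb E_p\|y\|^2$. By (5), $a^2\le\|Z\mu-z\|^2+s$. The potential of $q'$ is $(1-\varepsilon/3)$-strongly convex, so after rescaling (6) gives

$$\mathcal W_2(q,q')\le\frac{(\mathbb E_q\|(M'-I)y\|^2)^{1/2}}{1-\varepsilon/3}\le\delta a.$$

Take an optimal coupling $(y,y')$ and an independent standard normal $x_2$, and set $x_2'=-M_{22}^{-1}M_{21}y'+M_{22}^{-1/2}x_2$. Then

$$x'-x=\big(x_1'-x_1,\,-M_{22}^{-1}M_{21}y'\big)+\big(0,\,(M_{22}^{-1/2}-I)x_2\big).$$

Since $\|M_{22}^{-1}M_{21}\|\le\delta$, the first summand has second moment at most $\delta^2(1+(1+\delta)^2)a^2\le\frac25\varepsilon^2a^2$. The second summand is independent of the first, is centered, and has covariance at most $\delta^2I$. Transforming back to $\beta$ proves the claim. ∎

The case $s=0$ gives (1). The additional term cannot be dropped.

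**Observation 1.** *For log-concave priors, inequality (1) can fail by a factor of order $d$.*

*Proof.* Let $j=d-1$ be large, and take $S=0$, $Y=0$ and $X=\operatorname{diag}(j^{-1/2},I_j)$. Write $X\beta=(x_0,x_*)$, and take the flat prior on the convex set $\{\|x_*\|\le\sqrt j+x_0\}$. The matrix $\Pi=\operatorname{diag}(1,(1+j^{-1/2})I_j)$ is an $(\varepsilon/3)$-subspace embedding for $\varepsilon=9/\sqrt j$.

Let $\Phi$ be the standard normal distribution function. By the central limit theorem, the laws of $x_0$ under $p$ and $p'$ converge to the distinct laws with densities proportional to

$$e^{-x_0^2/2}\,\Phi(\sqrt2x_0)\qquad\text{and}\qquad e^{-x_0^2/2}\,\Phi(\sqrt2(x_0+1)).$$

The first coordinate of $\beta$ is $\sqrt jx_0$, so $\mathcal W_2^2(p,p')\ge j/K$. On the other hand, $\|Z\mu-z\|=|\mathbb E_px_0|\le K$, so the right side of (1) stays bounded. ∎

### 4.4 Bayesian regression with arbitrary priors

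Without log-concavity, we control the tails by an embedding of constant distortion. This costs order $d$ rows, independently of $\varepsilon$.

**Theorem 9.** *There is an absolute constant $C$ such that the following holds for every prior and every admissible $R$. If $\Pi=G$ and*

$$k\ge C\Big(d+\frac{D(CR^2/k)+1}{\alpha\varepsilon^2}\Big),$$

*then $J(p,p')\le\varepsilon^2R^2/4$ with probability at least $1-\alpha$.*

*Proof.* Apply the first part of Lemma 4 with $\varphi(\theta)=\bar\theta$, so that $Q_\theta=2\bar H$. By (11) and Markov's inequality, the first part of (13) fails with probability at most $\alpha/3$ when $C$ is large. The second part fails with probability at most $\alpha/3$, as in the proof of Theorem 6. Except with probability $\alpha/3$, the matrix $G$ is a $(1/8)$-subspace embedding. Lemma 5 completes the proof. ∎

A Wasserstein bound like (2) cannot hold for all priors and all data. Take $d=1$, $X=e_1$, $Y=ae_2$ and the uniform prior on $\{-a,a\}$. Then $p$ equals the prior and $\|\theta\|^2=2a^2$. A Gaussian sketch changes the log odds by $2a^2\langle Ge_1,Ge_2\rangle$. For every fixed $k$, it follows that $\mathcal W_2^2(p,p')/\mathbb E_p\|\theta\|^2\to1$ almost surely as $a\to\infty$.

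Such data are very unlikely under the model. For typical data the guarantee does extend.

**Corollary 10.** *Let the prior be any probability measure, and let $Y=X\beta^*+\xi$ with independent $\beta^*\sim p_{\rm pre}$ and $\xi\sim N(0,I_n)$. Let $\Pi=G$ with $Kd/(\alpha\varepsilon)^2\le k\le n$. With probability at least $1-4\alpha$ over $Y$ and $G$,*

$$J(p,p')\le\frac{\varepsilon^2n}2,\qquad\mathcal W_2^2(p,p')\le\frac{8\varepsilon^2n}{\sigma_{\min}^2(X)}.$$

*Proof.* Let $P$ be the orthogonal projection onto the column space of $X$. If $Y$ is drawn from the model and then $\beta\sim p_Y$, the vector $\theta$ is standard normal. Hence

$$\mathbb E_Y\mathbb E_pe^{\|\theta\|^2/4}=2^{n/2},\qquad\mathbb E_Y\mathbb E_pe^{\|P\theta\|^2/4}=2^{d/2},\qquad\mathbb E_Yr=0.$$

By Markov's inequality, except with probability $2\alpha$, the value $R^2=2n$ is admissible and

$$a:=4\log\mathbb E_pe^{\|P\theta\|^2/4}\le2d+4\log(1/\alpha)\le\varepsilon^2n.$$

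Let $f$ be the marginal density of $Y$. Completing the square gives

$$\Lambda(h)=\Lambda(Ph)=\tfrac12\|Ph\|^2+\log\frac{f(Y+Ph)}{f(Y)}-\langle Ph,r\rangle.$$

The logarithm has nonpositive mean by Jensen's inequality. Thus $\mathbb E_YD(t)\le d$ for every fixed $t$, and $D(2Cn/k)\le d/\alpha$ except with probability $\alpha$. Theorem 9 now gives the bound on $J$.

Finally, $\mathbb E_p\|P\theta\|^2\le a$, and (4) gives $\mathbb E_{p'}\|P\theta\|^2\le a+4J$. Under the independent coupling,

$$\mathbb E\|X(\beta-\beta')\|^2=\mathbb E\|P\theta-P\theta'\|^2\le4a+8J\le8\varepsilon^2n.\qquad∎$$

### 4.5 A lower bound for each instance

We conclude by showing that $D$ is the right measure of complexity. The conditions involving $\|r\|$ below are mild when $\|r\|^2$ is of order $n$ and $k,d\ll n$. We set $\mathrm{KL}(p\|p')=\infty$ if $p'$ is improper.

**Theorem 11.** *There are absolute constants $c,C>0$ such that the following holds for every log-concave prior and all data. Let $\Pi=G$ have Gaussian entries, and put $t=c^2\|r\|^2/k$. Suppose that $\min\{k,D(t)\}\ge C$ and $\max\{k,D(0)\}\le\|r\|^2$. Then, with probability at least $0.9$,*

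$$\mathrm{KL}(p\|p')\ge\frac c{32}\,\|r\|^2\min\Big\{\frac{D(t)}k,1\Big\}.$$

*Proof.* We choose $c$ small first and $C$ large afterwards. Since $\mathrm{KL}(p\|p')=\Psi(H)$, (4) gives

$$\mathrm{KL}(p\|p')\ge\mathbb E_pH-\mathbb E_qH-\mathrm{KL}(q\|p)\tag{16}$$

for every $q$ of finite divergence. We will take for $q$ a tilt of $p$ in the direction in which the sketch moves the residual.

*Decomposing the sketch.* Let $e=r/\|r\|$, $\zeta=\sqrt k\,Ge$ and $w=-\sqrt k\,(I-ee^T)G^T\zeta/\|\zeta\|$. By rotation invariance,

$$kG^TG=\|\zeta\|^2ee^T-\|\zeta\|(ew^T+we^T)+ww^T+\sum_{i<k}w_iw_i^T,$$

where $w,w_1,\dots,w_{k-1}$ are standard normal in $e^\perp$ and independent of each other and of $\zeta$. For a parameter $\tau>0$ define

$$W=\tau\langle w,u\rangle,\qquad b=\frac{\|r\|}{\tau\sqrt k},\qquad\kappa=\frac{\|\zeta\|}{\sqrt k},\qquad\psi=\mathbb E\Lambda(\tau w).$$

Since $\langle w,\theta\rangle=\langle w,u\rangle$, we have $H=H_1+\frac12\theta^TE\theta$ with

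$$H_1=-\kappa bW\Big(1+\frac{\langle e,u\rangle}{\|r\|}\Big)+\frac{b^2W^2}{2\|r\|^2},\qquad E=\frac1k\Big(\|\zeta\|^2ee^T+\sum_{i<k}w_iw_i^T\Big)-I.$$

*Choosing $\tau$.* From $0\preceq\nabla^2\Lambda\preceq I$ we get

$$\tfrac12\tau^2(D(\tau^2)-1)\le\psi\le\tfrac12\tau^2D(\tau^2).$$

At $\tau=\sqrt t$ we have $b=1/c$, $\psi\ge tD(t)/4$ and $t\ge c^2$. If $b\psi\le c\|r\|^2$ at this value, we keep it.

Otherwise we decrease $\tau$ until $b\psi=c\|r\|^2$. This is possible because $b\psi$ is continuous and tends to $0$ with $\tau$. Then $\psi=c\sqrt k\,\tau\|r\|\ge k\tau^2$. If $\tau^2\ge1/2$, this gives $\psi\ge k/2$. If $\tau^2<1/2$, Lemma 2 gives $\psi\le\tau^2D(0)\le\tau^2\|r\|^2$, and hence $\psi\ge c^2k$.

In every case,

$$b\ge\frac1c,\qquad\frac c4\|r\|^2\min\Big\{\frac{D(t)}k,1\Big\}\le b\psi\le c\|r\|^2,\qquad\min\Big\{\psi,\frac\psi{\tau^2}\Big\}\ge\frac{c^2C}4.\tag{17}$$

In particular $2\le\psi\le c^2\|r\|^2$ for large $C$.

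*Choosing $q$.* Put $\Lambda_0=\Lambda(\tau w)$. By (5) and Lemma 2, $\operatorname{Var}\Lambda_0\le2\tau^2\psi$. For large $C$, Chebyshev's inequality shows that $\psi/2\le\Lambda_0\le2\psi$ and $1/2\le\kappa\le2$ with probability at least $0.95$.

By the mean value theorem there is $\lambda\in[0,1]$, depending only on $w$, such that $q\propto e^{\lambda W}p$ satisfies $\mathbb E_qW=\Lambda_0$. Then $\mathrm{KL}(q\|p)\le\Lambda_0$.

Since $dq/dp\le1$ on $\{W\le0\}$, the negative and positive parts of $W$ satisfy

$$\mathbb E_qW_-\le\mathbb E_pW_-=\mathbb E_pW_+\le\log(1+e^{\Lambda_0})\le\Lambda_0+1.$$

On the event above, Borell's inequality gives $\mathbb E_pW^2+\mathbb E_qW^2\le K\psi^2$. By (5) and (6), $\mathbb E_p\langle e,u\rangle^2\le1$ and $\mathbb E_q\langle e,u\rangle^2\le1+4\psi$. The Cauchy–Schwarz inequality and (17) now yield

$$\mathbb E_pH_1-\mathbb E_qH_1-\mathrm{KL}(q\|p)\ge\frac{b\psi}4-\frac{Kb\psi^{3/2}}{\|r\|}-\frac{Kb^2\psi^2}{\|r\|^2}-2\psi\ge\Big(\frac14-Kc\Big)b\psi.$$

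For small $c$ this is at least $3b\psi/16$.

*The remaining term.* It equals $\frac12\operatorname{tr}(EN)$, where $N=\mathbb E_p\theta\theta^T-\mathbb E_q\theta\theta^T$. Fix $w$ with $\Lambda_0\le2\psi$. By (6), $p$ and $q$ can be coupled so that $\mathbb E\|\theta-\theta'\|^2\le4\psi$. Since $\mathbb E_p\|\theta\|^2\le2\|r\|^2$, this gives $\|N\|_F\le K\|r\|\sqrt\psi$.

The matrix $E$ is independent of $w$ and has mean $-(I-ee^T)/k$. Given $w$, the variable $\operatorname{tr}(EN)$ therefore has mean at least $-D(0)/k\ge-\|r\|^2/k$. Its variance is at most $2\|N\|_F^2/k\le Kb^2\tau^2\psi$. By (17), both $\|r\|^2/k$ and $b\tau\sqrt\psi$ are arbitrarily small fractions of $b\psi$ when $C$ is large. Hence $\frac12\operatorname{tr}(EN)\ge-b\psi/16$ except with probability $0.05$.

Altogether, the right side of (16) is at least $b\psi/8$ with probability at least $0.9$. The claim follows from (17). ∎

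Under the hypotheses of the theorem and for $\varepsilon^2<c/32$, achieving $\mathrm{KL}(p\|p')\le\varepsilon^2\|r\|^2$ with probability above $0.1$ requires

$$k\ge\frac c{32}\,\frac{D(c^2\|r\|^2/k)}{\varepsilon^2}.$$

For constant $\alpha$ and $\|r\|^2\ge\log(1/\varepsilon)$, this is condition (15) up to the values of the absolute constants.

## 5 Conclusion

Sketching to $k$ rows affects a regression posterior much like adding noise of variance $\|X\mu-Y\|^2/k$ to the response. This comparison extends the guarantee of Geppert et al. (2017) to all log-concave priors, and it replaces the number of variables by an effective number of parameters. For data generated by the model, it covers every proper prior.

Some questions remain open. Our lower bound concerns Gaussian sketches and the Kullback–Leibler divergence, and on particular instances the Euclidean Wasserstein error may be smaller than our bound. We have not optimized the absolute constants, nor the dependence on $\alpha$ in Section 4.4. Unknown error variance and non-Gaussian likelihoods are natural next cases.
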